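# Weakly Efficient Solutions in Quadratic Multiobjective Optimization without Convexlikeness

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks when a problem with $m$ quadratic objectives in $n$ variables has no weakly efficient solution. Eichfelder, Kugelmann, and Yıldırım showed that, for unconstrained problems with a convex upper image, this happens exactly if the upper image is the whole space. We remove the convexity assumption. An unconstrained problem has no weakly efficient solution if and only if its upper image is a union of sets of the form "affine subspace plus positive orthant", with subspaces of dimension at least $\min\{m,\ell+2\}$. Here $\ell$ is the dimension of the lineality space of the closed upper image. This result contains the earlier theorem, and the summand $2$ is best possible. We deduce that the original equivalence remains valid for several classes of unconstrained problems that need not be convexlike. One class consists of the triobjective problems whose matrices have a nontrivial positive semidefinite linear combination. In terms of dimensions, the equivalence holds for all unconstrained problems if $m\leqq2$, if $n\leqq2$, or if $n=m=3$. It fails for every other pair $(n,m)$ except possibly $(3,4)$, which we leave open. Over polyhedra, it holds for all problems if and only if $m=1$ or $n\leqq2$.

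## 1 Introduction

Before a multiobjective problem is solved, one would like to know that it has a solution. For a single quadratic objective on a polyhedron, boundedness from below is enough by the Frank–Wolfe theorem [3]. With several objectives, the corresponding assumption is that they cannot all be driven to $-\infty$ at the same time. We examine how far this assumption guarantees a weakly efficient solution of

$$\text{minimize}\quad f(x)=\big(x^\top\Gamma^ix+2(\beta^i)^\top x+\alpha_i\big)_{i=1}^m\qquad\text{subject to}\quad x\in X. \tag{QMOP}$$

The matrices $\Gamma^i\in\mathbb R^{n\times n}$ are symmetric, $\beta^i\in\mathbb R^n$, $\alpha\in\mathbb R^m$, and $X\subseteq\mathbb R^n$ is a nonempty polyhedron. We write $X_{we}$ for the set of weakly efficient solutions and $U:=f(X)+\mathbb R^m_{\geqq}$ for the upper image. The problem is called convexlike if $U$ is convex.

Eichfelder, Kugelmann, and Yıldırım proved that

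$$X_{we}=\emptyset\quad\Longleftrightarrow\quad U=\mathbb R^m \tag{1}$$

if $X=\mathbb R^n$ and the problem is convexlike [1, Theorem 3.20], or if $X=\mathbb R^n$ and $U$ is closed [1, Proposition 3.16]. Unconstrained biobjective problems are always convexlike [2, 5], so (1) holds for them. With three objectives, convexlikeness can fail [7, Example 2.1]. Tuan and Huy [12] recently characterized it for three homogeneous forms. They showed that a positive semidefinite convex combination of the matrices implies convexlikeness, and that this is no longer true once linear terms are present.

Existence theorems for nonconvex polynomial problems are given in [8, 9, 10]. They rely on boundedness or regularity conditions at infinity. In the single-objective case, attainment can fail under quadratic constraints; see [11]. To our knowledge, it has not been determined whether (1) needs any assumption, or what replaces it in general.

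Our main result, Theorem 3.3, characterizes $X_{we}=\emptyset$ for every unconstrained problem. If there is no weakly efficient solution and $U\neq\mathbb R^m$, then $U$ is covered by affine subspaces that it contains and whose dimension exceeds that of its lineality space by at least two. No convex set has this property, so [1, Theorem 3.20] follows. The closest geometric result we know is due to Jelonek and Lasoń [6]: the non-properness set of a generically finite real quadratic map is covered by lines. Like them, we rescale perturbations of an unbounded sequence. We need all perturbation directions at once, and we gain the second dimension by working modulo the lineality space.

Section 2 fixes the notation and gives two lemmas on upper images. Section 3 contains the main theorem, conditions on the data that imply (1), and a counterexample to (1). Section 4 treats three objectives. Section 5 considers linear constraints and determines the dimensions in which (1) always holds, apart from one unconstrained case. Section 6 lists the remaining questions.

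## 2 Preliminaries

For vectors, $\leqq$ and $<$ are understood componentwise. The nonnegative and the positive orthant are $\mathbb R^m_{\geqq}$ and $\mathbb R^m_>$, the standard simplex is $\Delta$, and $\mathbf 1$ is the all-ones vector. The dual cone of $D\subseteq\mathbb R^m$ is $D^*:=\{\eta\mid\omega^\top\eta\geqq0\ \forall\omega\in D\}$. A point $\bar x\in X$ is weakly efficient if no $x\in X$ satisfies $f(x)<f(\bar x)$. For $\nu\in\mathbb R^m$, we set

$$\Gamma_\nu:=\sum_i\nu_i\Gamma^i,\qquad\beta_\nu:=\sum_i\nu_i\beta^i,\qquad\Psi_\nu:=\nu^\top f.$$

The closure of $U$ is $\bar U$. Its lineality space is

$$L:=\{a\in\mathbb R^m\mid\bar U+\mathbb Ra=\bar U\},\qquad\ell:=\dim L.$$

We use two classical results.

- *Frank–Wolfe theorem* [3]. A quadratic function that is bounded below on a nonempty polyhedron attains its infimum there.
- *Yuan's lemma* [14]; see also [1, Theorem 4.4]. If no vector makes two given quadratic forms negative, then some convex combination of the two is positive semidefinite.

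**Lemma 2.1.** *The following statements hold.*

*(i) $\operatorname{int}\bar U=\bar U+\mathbb R^m_>=f(X)+\mathbb R^m_>=\operatorname{int}U$.*

*(ii) $X_{we}=\emptyset$ if and only if $U$ is open.*

*(iii) If $U\neq\mathbb R^m$, then $\bar U\neq\mathbb R^m$ and $\operatorname{int}U=\partial U+\mathbb R^m_>$.*

*Proof.* If $y\in\operatorname{int}\bar U$, then $y-t\mathbf1\in\bar U$ for small $t>0$. If $y>z\in\bar U$, then $y$ also strictly exceeds a point of $U$, and hence some $f(x)$. Since $f(X)+\mathbb R^m_>$ is an open subset of $U$, we obtain (i).

A point $x$ fails to be weakly efficient exactly if $f(x)\in f(X)+\mathbb R^m_>$. Together with (i), this gives (ii).

The first claim of (iii) follows from (i). For $y\in\operatorname{int}U$, the ray $\{y-t\mathbf1\mid t\geqq0\}$ must leave $\bar U$, since otherwise $\bar U=\mathbb R^m$. It therefore meets $\partial U$ at some $t>0$. The reverse inclusion follows from (i). □

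In particular, $U=\mathbb R^m$ implies $X_{we}=\emptyset$. We call (QMOP) *exceptional* if $X_{we}=\emptyset$ and $U\neq\mathbb R^m$, that is, if (1) fails. An exceptional problem satisfies $U=\operatorname{int}\bar U$, and hence

$$U\cap\partial U=\emptyset,\qquad U+L=U. \tag{2}$$

Moreover, in an exceptional problem no $\Psi_\omega$ with $\omega\in\Delta$ is bounded below on $X$. Otherwise it would have a minimizer, and this minimizer would be weakly efficient.

The next lemma turns local information on $\partial U$ into a global statement.

**Lemma 2.2.** *Let $U\ne\mathbb R^m$ and $D\subseteq\Delta$. Suppose that for every $y\in\partial U$ there is a linear subspace $M$ such that $\Delta\cap M^\perp\subseteq\operatorname{conv}D$ and $\bar U$ contains a neighborhood of $y$ relative to $y+M$. Then $\bar U+D^*=\bar U$, and $\sup_{\omega\in D}\Psi_\omega$ is bounded below on $X$.*

*Proof.* Let $\eta\in D^*$ and $y\in\partial U$. The polyhedral cone $M+\mathbb R^m_{\geqq}$ equals $(\Delta\cap M^\perp)^*$, so it contains $\eta$. Hence $y+t\eta\in\bar U$ for all small $t>0$. The same is clear for interior points $y$. Since $\bar U$ is closed, a ray with direction $\eta$ that starts in $\bar U$ never leaves it.

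Now fix $y^0\notin\bar U$. For every $x\in X$, we have $y^0-f(x)\notin D^*$. Thus some $\omega\in D$ satisfies $\Psi_\omega(x)>\omega^\top y^0\geqq\min_iy^0_i$. □

## 3 Unconstrained Quadratic Multiobjective Optimization

In this section, $X=\mathbb R^n$. For $d,e\in\mathbb R^n$, we define

$$q(d,e):=(d^\top\Gamma^ie)_{i=1}^m,\qquad q(d):=q(d,d),\qquad b(d):=((\beta^i)^\top d)_{i=1}^m,$$

and the linear subspace

$$L_d:=\{q(d,e)+t\,b(d)\mid e\in\mathbb R^n,\ t\in\mathbb R\}.$$

With $A_x(d):=q(d,x)+b(d)$, we have

$$f(x+td)=f(x)+2tA_x(d)+t^2q(d)\in f(x)+L_d. \tag{3}$$

The multiples of the vectors $A_x(d)$, $x\in\mathbb R^n$, are dense in $L_d$. The orthogonal complement is $L_d^\perp=\{\nu\mid\Gamma_\nu d=0,\ \beta_\nu^\top d=0\}$. It consists of the weights for which $\Psi_\nu$ is constant along $d$.

### 3.1 Affine Subspaces in the Upper Image

We first show that a point approached from infinity carries an affine subspace with it.

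**Lemma 3.1.** *Let $C$ be a closed convex cone with $\bar U+C=\bar U$. Suppose that*

$$y^k\in f(x^k)+C,\qquad y^k\to y,\qquad\rho_k:=\|x^k\|\to\infty,\qquad x^k/\rho_k\to d.$$

*Then $q(d)\in-C$ and $y+L_d\subseteq\bar U$.*

*Proof.* We have $-q(d)=\lim_k(y^k-f(x^k))/\rho_k^2\in C$. Fix $e\in\mathbb R^n$ and $t\in\mathbb R$, and set

$$\sigma_k:=1+t/\rho_k,\qquad\tilde x^k:=(x^k+e/\rho_k)/\sigma_k. \tag{4}$$

Expanding gives

$$\begin{aligned}\sigma_k^2f(\tilde x^k)&=q(x^k+e/\rho_k)+2\sigma_kb(x^k+e/\rho_k)+\sigma_k^2\alpha\\&=f(x^k)+2q(d,e)+2t\,b(d)+o(1).\end{aligned}$$

Adding $y^k-f(x^k)\in C$ and dividing by $\sigma_k^2$, we obtain

$$\sigma_k^{-2}\big(y^k+2q(d,e)+2t\,b(d)+o(1)\big)\in f(\tilde x^k)+C\subseteq\bar U.$$

Since $\sigma_k\to1$, it follows that $y+2q(d,e)+2t\,b(d)\in\bar U$. □

From now on, $C:=\mathbb R^m_{\geqq}+L$. This cone is polyhedral and satisfies $\bar U+C=\bar U$ and $C\cap(-C)=L$. The second lemma shows that $L_d$ cannot add exactly one dimension to $L$.

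**Lemma 3.2.** *If $q(d)\in-C$ and $L_d\not\subseteq L$, then $\dim(L_d+L)\geqq\ell+2$.*

*Proof.* Otherwise $L_d+L=\mathbb Ra+L$ for some $a\notin L$. Modulo $L$, we can write $A_x(d)\equiv\theta(x)a$ and $q(d)\equiv\kappa a$, where $\theta$ is a nonzero affine function and $\kappa\in\mathbb R$. By (3),

$$f(x)+\big(2t\theta(x)+t^2\kappa\big)a\in\bar U\qquad\text{for all }x,t.$$

If $\kappa=0$, then $f(x)+\mathbb Ra\subseteq\bar U$ whenever $\theta(x)\neq0$, and by continuity for every $x$.

If $\kappa\neq0$, the coefficient $2t\theta(x)+t^2\kappa$ takes every value in $\kappa\mathbb R_{\geqq}$. The opposite half-line is covered by $-\kappa a\in C$. Again $f(x)+\mathbb Ra\subseteq\bar U$ for every $x$.

In both cases $\bar U+\mathbb Ra=\bar U$, which contradicts $a\notin L$. □

The two lemmas yield the main result.

**Theorem 3.3.** *For (QMOP) with $X=\mathbb R^n$, the following statements are equivalent.*

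*(i) $X_{we}=\emptyset$.*

*(ii) There is a family $\mathcal E$ of affine subspaces of $\mathbb R^m$, each of dimension at least $\min\{m,\ell+2\}$, such that*

$$U=\bigcup_{E\in\mathcal E}\big(E+\mathbb R^m_>\big).$$

*For an exceptional problem, one can take $\mathcal E=\{y+M_y\mid y\in\partial U\}$. Here $M_y=L_{d(y)}+L$ for some $d(y)$ with $q(d(y))\in-C$, and $\ell+2\leqq\dim M_y\leqq m-1$.*

*Proof.* Statement (ii) makes $U$ open, so it implies (i). Conversely, assume (i). If $U=\mathbb R^m$, we take $\mathcal E=\{\mathbb R^m\}$. So let the problem be exceptional. The set

$$T:=\{d\in\mathbb R^n\mid L_d\subseteq L\}$$

is a linear subspace. By (3), moving $x$ along $T$ changes $f(x)$ only by an element of $L$.

Let $y\in\partial U$, and choose $y^k\in U$ with $y^k\to y$. Projecting the corresponding feasible points onto $T^\perp$, we find $x^k\in T^\perp$ with $y^k\in f(x^k)+C$. If $(x^k)$ had a cluster point $\bar x$, then $y\in f(\bar x)+C\subseteq U+L$, contrary to (2). Hence $\|x^k\|\to\infty$. Along a subsequence, $x^k/\|x^k\|$ converges to a unit vector $d=d(y)\in T^\perp$.

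Lemma 3.1 gives $q(d)\in-C$ and $y+M_y\subseteq\bar U$. Since $d\notin T$, Lemma 3.2 gives $\dim M_y\geqq\ell+2$. Since $\bar U\neq\mathbb R^m$, we have $\dim M_y\leqq m-1$. Finally, Lemma 2.1 yields

$$U=\partial U+\mathbb R^m_>\subseteq\bigcup_{y\in\partial U}\big(y+M_y+\mathbb R^m_>\big)\subseteq\bar U+\mathbb R^m_>=U.\qquad\square$$

**Corollary 3.4.** *Let $X=\mathbb R^n$.*

*(i) Every exceptional problem satisfies $\ell\leqq m-3$. In particular, (1) holds if $m\leqq2$.*

*(ii) If $\bar U$ is convex, then (1) holds.*

*(iii) If $m=3$ and $X_{we}=\emptyset$, then $\mathbb R^3\setminus U$ is convex.*

*Proof.* Statement (i) follows from the bounds on $\dim M_y$. If a closed convex set contains a line, then it is invariant along that line. Thus convexity of $\bar U$ would force $M_y\subseteq L$, which proves (ii). For $m=3$, each set $E+\mathbb R^3_>$ is an open half-space or all of $\mathbb R^3$. This proves (iii). □

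Parts (i) and (ii) recover [1, Corollary 4.3] and [1, Theorem 3.20]. The proof of (i) does not use the convexlikeness of biobjective problems.

### 3.2 Conditions on the Data

We now derive conditions for (1) that involve only the matrices $\Gamma^i$ and the vectors $\beta^i$. Let

$$D:=\{\omega\in\Delta\mid\exists\,d\neq0:\ q(d)\leqq0,\ \Gamma_\omega d=0,\ \beta_\omega^\top d=0\}.$$

This set is compact, since $d$ may be normalized.

**Lemma 3.5.** *If the problem is exceptional, then $\sup_{\omega\in D}\Psi_\omega$ is bounded below, and $D$ contains three linearly independent vectors.*

*Proof.* Let $y\in\partial U$ and $f(x^k)\leqq y^k\to y$. As $y\notin U$, we have $\|x^k\|\to\infty$. Lemma 3.1, applied with the cone $\mathbb R^m_{\geqq}$, gives $d\neq0$ with $q(d)\leqq0$ and $y+L_d\subseteq\bar U$. Since $\Delta\cap L_d^\perp\subseteq D$, Lemma 2.2 applies. It yields the first claim and $D^\perp\subseteq L$. Hence $\dim\operatorname{span}D\geqq m-\ell\geqq3$. □

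**Theorem 3.6.** *Let $X=\mathbb R^n$ and $r:=\dim\operatorname{span}\{\Gamma^1,\dots,\Gamma^m\}$. For arbitrary $n$ and $m$, each of the following conditions implies (1).*

*(i) $\dim\operatorname{span}D\leqq2$.*

*(ii) $r\leqq1$.*

*(iii) $r=2$ and $\Gamma_\omega\neq0$ for all $\omega\in\Delta$.*

*Proof.* Condition (i) is covered by Lemma 3.5. Assume (ii) or (iii), and suppose that the problem is exceptional. For $y\in\partial U$, take $d=d(y)$ from Theorem 3.3 and set

$$H_y:=\{\nu\in L^\perp\mid\Gamma_\nu d=0\}.$$

The space $M_y^\perp$ has codimension at least two in $L^\perp$, and it is cut out of $H_y$ by the single equation $\beta_\nu^\top d=0$. Hence $H_y\neq L^\perp$. In particular, $\mathcal Q:=\{\Gamma_\nu\mid\nu\in L^\perp\}$ is nonzero.

It suffices to find a hyperplane $H$ of $L^\perp$ that is contained in every $H_y$. Indeed, then $M_y^\perp\subseteq H_y=H$, so $H^\perp\subseteq M_y$ for all $y$. By Theorem 3.3, the set $U$ is then invariant under the space $H^\perp$ of dimension $\ell+1$, which is impossible.

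If $\dim\mathcal Q=1$, we take $H:=\{\nu\in L^\perp\mid\Gamma_\nu=0\}$.

Let $\dim\mathcal Q=2$, so that (iii) holds. The cone $C^*=\mathbb R^m_{\geqq}\cap L^\perp$ spans $L^\perp$, because $C\cap(-C)=L$. By (iii), the polyhedral cone $\{\Gamma_\omega\mid\omega\in C^*\}$ is pointed. It is two-dimensional and therefore generated by two matrices, so Yuan's lemma is available; compare [4].

Suppose that some $e$ makes both generating forms negative. Then $\omega^\top q(e)<0$ for all $\omega\in C^*\setminus\{0\}$, that is, $-q(e)\in\operatorname{int}C$. Every point of $\mathbb R^m$ then lies in $f(te)+C\subseteq\bar U$ for large $t$, a contradiction. By Yuan's lemma, there is thus $\omega\in C^*$ such that $\Gamma_\omega$ is nonzero and positive semidefinite. From $q(d(y))\in-C$, we obtain $\Gamma_\omega d(y)=0$ for every $y$. We may therefore take $H:=\{\nu\in L^\perp\mid\Gamma_\nu\in\mathbb R\Gamma_\omega\}$. □

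The first example shows that these conditions go beyond convexity and closedness of $U$.

**Example 3.7.** Let $f(x)=(x_1x_2,\,x_1,\,x_2)^\top$, so that $r=1$. The point $(-1,0,-1)^\top$ does not lie in $U$. It lies in $\bar U$, since $f(1/t,-t)=(-1,1/t,-t)^\top$. Thus $U$ is not closed. No $\Psi_\omega$ with $\omega\in\Delta$ is bounded below, so by separation $\bar U$ is not convex. Neither result of [1] applies, whereas Theorem 3.6 does. Indeed, $x=0$ is weakly efficient.

The second example shows that exceptional problems exist. It perturbs the triple $(x_2x_3,x_3x_1,x_1x_2)$, which appears in [12, Example 2] as a problem that is not convexlike.

**Example 3.8.** Let $n=4$, $m=3$, and

$$f_1(x)=x_2x_3+x_4^2,\qquad f_2(x)=x_3x_1+(x_4-1)^2,\qquad f_3(x)=x_1x_2+(x_4+1)^2.$$

Suppose that $f(x)\leqq0$. Then $x_2x_3$, $x_3x_1$, and $x_1x_2$ are nonpositive. Their product is $(x_1x_2x_3)^2$, so one of $x_1,x_2,x_3$ is zero. Two of the three products then vanish, which forces two of $x_4$, $x_4-1$, $x_4+1$ to vanish. This is impossible.

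On the other hand,

$$f(-t^2,1/t,1/t,0)=(1/t^2,\ 1-t,\ 1-t)^\top.$$

Letting $t\to\infty$, we see that $U$ contains every $y$ with $y_1>0$. Permuting the first three variables and taking $x_4=\pm1$ gives the same for $y_2>0$ and $y_3>0$. Hence

$$U=\{y\in\mathbb R^3\mid\max_iy_i>0\}.$$

This set is open and differs from $\mathbb R^3$, so the problem is exceptional.

In this example $\ell=0$, so $\ell+2$ cannot be replaced by $\ell+3$ in Theorem 3.3. The three matrices are linearly independent. Hence the number $2$ cannot be replaced by $3$ in Theorem 3.6 (i) or (iii).

## 4 Unconstrained Quadratic Triobjective Optimization

We now let $X=\mathbb R^n$ and $m=3$. We show that Example 3.8 has the smallest possible number of variables. We also show that a single semidefinite combination of the matrices excludes exceptional behavior, whatever the linear terms are.

Consider an exceptional problem. Corollary 3.4 gives $L=\{0\}$, so $f$ is constant along $T=\{d\mid L_d=\{0\}\}$. Restricting $f$ to $T^\perp$ does not change its image. For the two lemmas below, we therefore assume that the problem is exceptional and $T=\{0\}$. Lemma 3.2 then reads

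$$d\neq0,\quad q(d)\leqq0\qquad\Longrightarrow\qquad\dim L_d\geqq2. \tag{5}$$

Consequently, every $\omega\in D$ has a direction $d$ with $q(d)\leqq0$ and $L_d=\omega^\perp$. We call $\omega$ *isotropic* if such a direction can be chosen with $q(d)=0$. By Lemma 3.5, the compact convex set $P:=\operatorname{conv}D$ is two-dimensional.

**Lemma 4.1.** *If $P$ is a polygon, then all its vertices are isotropic. Otherwise, infinitely many extreme points of $P$ are isotropic.*

*Proof.* The extreme points of $P$ lie in $D$. If $\omega\in D$ has positive components, then $\omega^\top q(d)=0$ and $q(d)\leqq0$ imply $q(d)=0$. Each side of $\Delta$ contains at most two extreme points of $P$. This proves the second claim.

Let $P$ be a polygon, and let $\omega$ be a vertex with direction $d$. Suppose that $q(d)\neq0$. The weights in $\Delta$ that are orthogonal to $q(d)$ form a proper face of $\Delta$. Besides $\omega$, this face contains at most one vertex $\omega'$ of $P$. For all remaining vertices, the weighted sum tends to $-\infty$ along $x+td$ as $|t|\to\infty$.

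If $\omega'$ exists, then $\omega'\notin L_d^\perp$, so $\omega'^\top A_x(d)\neq0$ for a dense set of points $x$. For such $x$ and a suitable sign of $t$, also $\Psi_{\omega'}(x+td)\to-\infty$. Meanwhile $\Psi_\omega(x+td)=\Psi_\omega(x)$, and this value can be made arbitrarily negative by the choice of $x$. Hence the maximum of the weighted sums over the vertices of $P$ is unbounded below. This contradicts Lemma 3.5. □

**Lemma 4.2.** *Let $\omega^1\neq\omega^2$ be isotropic, with directions $d^1,d^2$ that satisfy $q(d^1)=q(d^2)=0$. If $q(d^1,d^2)=0$, then $n\geqq4$, and $\Gamma_\nu$ is positive semidefinite only for $\nu=0$.*

*Proof.* The map $q$ vanishes on the plane $S:=\operatorname{span}\{d^1,d^2\}$. By (3),

$$f(x)+A_x(S)\subseteq f(\mathbb R^n)\qquad\text{for all }x. \tag{6}$$

As $U\neq\mathbb R^3$, the space $A_x(S)$ does not meet $\mathbb R^3_>$. By density, neither does $L_d$ for $d\in S$. In view of (5), the space $L_d$ is a plane with a normal vector in $\Delta$ for every $d\in S\setminus\{0\}$.

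Complete $\omega^1,\omega^2$ to a basis $\omega^1,\omega^2,\omega^3$, and describe $y\in\mathbb R^3$ by the coordinates $(\omega^i)^\top y$. Then

$$A_x(d^1)=(0,a_1(x),c_1(x)),\qquad A_x(d^2)=(a_2(x),0,c_2(x))$$

with affine functions $a_j,c_j$ whose linear parts vanish on $S$. By (5), the functions $a_j$ and $c_j$ are linearly independent for each $j$.

If $a_2=\mu a_1$, then $\mu\ne0$, and $\omega^1-\omega^2$ is normal to $L_d$ for $d=d^1+d^2/\mu$. This vector is nonzero and its entries sum to zero, so it is not a multiple of a vector in $\Delta$. Thus $a_1$ and $a_2$ are linearly independent.

For $d=d^1+td^2$, the components $ta_2$, $a_1$, $c_1+tc_2$ of $A_x(d)$ are linearly dependent. Using two nonzero values of $t$, we obtain

$$c_1=\lambda_1a_1+\gamma_1a_2,\qquad c_2=\gamma_2a_1+\lambda_2a_2,\qquad\gamma_1\gamma_2\neq0.$$

*Case 1: the linear parts of $a_1$ and $a_2$ are linearly independent.* Both vanish on $S$, so $n\geqq4$. The vectors $q(d^1,e)$ and $q(d^2,e)$ have the coordinates

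$$(0,\ \xi_1,\ \lambda_1\xi_1+\gamma_1\xi_2),\qquad(\xi_2,\ 0,\ \gamma_2\xi_1+\lambda_2\xi_2),$$

where $(\xi_1,\xi_2)$ ranges over $\mathbb R^2$ as $e$ varies. They therefore span $\mathbb R^3$. If $\Gamma_\nu$ is positive semidefinite, then $q(d^j)=0$ gives $\Gamma_\nu d^j=0$. So $\nu$ is orthogonal to all these vectors, and $\nu=0$.

*Case 2: the linear parts are linearly dependent.* We show that this cannot occur. Here $\operatorname{span}\{a_1,a_2\}=\operatorname{span}\{1,u\}$ for a nonzero linear form $u$. Thus $(a_1(x),a_2(x))$ runs through an affine line that misses the origin, parametrized by $s=u(x)$.

The cross product of the coordinate vectors of $A_x(d^1)$ and $A_x(d^2)$ is $(a_1c_2,\ a_2c_1,\ -a_1a_2)$. Its entries are three linearly independent quadratic forms in $(a_1,a_2)$. Hence $A_x(S)$ is always a plane, and its normal traces a nondegenerate conic. Since $A_x(S)$ misses $\mathbb R^3_>$, the normal can be scaled to a point $\omega(s)\in\Delta$. We obtain a continuous bijection $s\mapsto\omega(s)$ from $\mathbb R\cup\{\infty\}$ onto an ellipse in $\Delta$.

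For $s\in\mathbb R$, let

$$h(s):=\inf\{\Psi_{\omega(s)}(x)\mid u(x)=s\}.$$

By (6) and $U\neq\mathbb R^3$, this infimum is finite. It is therefore attained, and

$$U=\bigcup_{s\in\mathbb R}\{y\mid\omega(s)^\top y\geqq h(s)\}. \tag{7}$$

The function $h$ is semialgebraic by the Tarski–Seidenberg theorem. Like every semialgebraic function of one variable, it is continuous outside a finite set $\Sigma$; see [13, Chapters 2 and 3].

Let $y\in\partial U$. Choose $y^k\to y$ and $s_k\to s^*\in\mathbb R\cup\{\infty\}$ with $\omega(s_k)^\top y^k\geqq h(s_k)$. Since $y\notin U$, we must have $s^*\in\Sigma\cup\{\infty\}$. The planes $y^k+\omega(s_k)^\perp$ lie in $U$, so $y+\omega(s^*)^\perp\subseteq\bar U$. Lemma 2.2 now gives $\bar U+F^*=\bar U$ for the finite set $F:=\omega(\Sigma\cup\{\infty\})$.

Take $s\in\mathbb R\setminus\Sigma$. A point of an ellipse is not a convex combination of other points of the ellipse. Hence some $\eta\in F^*$ satisfies $\omega(s)^\top\eta<0$. For any $z\in\mathbb R^3$, (7) gives $z-t\eta\in U$ for large $t$, and thus $z\in\bar U$. This contradicts $\bar U\neq\mathbb R^3$. □

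**Theorem 4.3.** *Let $X=\mathbb R^n$ and $m=3$. Then (1) holds if $n\leqq3$, or if $\Gamma_\nu$ is positive semidefinite for some $\nu\in\mathbb R^3\setminus\{0\}$.*

*Proof.* Suppose that the problem is exceptional. Both hypotheses persist under restriction to $T^\perp$, so we may assume $T=\{0\}$. By Lemma 4.1, the set $P$ has three isotropic extreme points $\omega^1,\omega^2,\omega^3$, and they are linearly independent. Let $d^1,d^2,d^3$ be directions for them with $q(d^i)=0$.

By Lemma 4.2, we have $q(d^j,d^k)\neq0$ for $j\neq k$. This vector lies in $L_{d^j}\cap L_{d^k}$, so it is orthogonal to $\omega^j$ and $\omega^k$. Therefore $q(d^2,d^3)$, $q(d^3,d^1)$, $q(d^1,d^2)$ form a basis of $\mathbb R^3$. If $\Gamma_\nu$ is positive semidefinite, then $\Gamma_\nu d^i=0$ for all $i$. Then $\nu$ is orthogonal to this basis, so $\nu=0$. This settles the second hypothesis.

Now let $n\leqq3$. Applying $q(d^i,\cdot)$ to a linear relation among $d^1,d^2,d^3$ shows that these vectors are independent. We use them as a basis of $\mathbb R^n=\mathbb R^3$. For $\{i,j,k\}=\{1,2,3\}$, the function $g_i:=\Psi_{\omega^i}$ does not depend on $x_i$ and contains no squares. Thus

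$$g_i(x)=\lambda_i(x_j-p_{ij})(x_k-p_{ik})+\kappa_i,\qquad\lambda_i\neq0.$$

In particular, $q(d)=0$ holds only on the coordinate axes, so there are only three isotropic weights. By Lemma 4.1, the set $P$ is the triangle with vertices $\omega^1,\omega^2,\omega^3$. By Lemma 3.5, the function $\max_ig_i$ is bounded below.

Fix $x_i\notin\{p_{ji},p_{ki}\}$, and set

$$x_k=-t\lambda_j(x_i-p_{ji}),\qquad x_j=-t\lambda_k(x_i-p_{ki}).$$

As $t\to\infty$, both $g_j$ and $g_k$ tend to $-\infty$, while

$$g_i/t^2\to\lambda_1\lambda_2\lambda_3(x_i-p_{ji})(x_i-p_{ki}).$$

This limit must be nonnegative for every choice of $x_i$. Hence $\lambda_1\lambda_2\lambda_3>0$ and $p_{ji}=p_{ki}=:p_i$. It follows that

$$\prod_{i=1}^3\big(g_i(x)-g_i(p)\big)=\lambda_1\lambda_2\lambda_3\prod_{i=1}^3(x_i-p_i)^2\geqq0.$$

If $f(x)<f(p)$, all three factors on the left would be negative. So $p$ is weakly efficient, a contradiction. □

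In [1], a positive definite convex combination of the matrices guarantees weakly efficient solutions, whereas a semidefinite one is used together with a condition on the linear terms. For three objectives, Theorem 4.3 needs only $U\ne\mathbb R^3$ in addition, and the coefficients may have either sign. As Example 3.7 shows, the solutions obtained need not minimize any weighted sum.

## 5 Constrained Problems and the Role of the Dimensions

Adding an unused variable or repeating an objective keeps a problem exceptional. An exceptional problem of size $(n,m)$ therefore gives one of every larger size.

### 5.1 Linear Inequality Constraints

With inequality constraints, (1) already fails for two objectives, and so does Theorem 3.3.

**Example 5.1.** On $X=\{x\in\mathbb R^3\mid x_1\geqq0,\ x_2\geqq0\}$, let

$$f_1(x)=(x_3-1)^2+x_1(1+x_3),\qquad f_2(x)=(x_3+1)^2+x_2(1-x_3).$$

If $x_3\geqq0$, then $f_1(x)\geqq0$. Equality requires $x_3=1$, and then $f_2(x)=4$. The case $x_3\leqq0$ is symmetric. Hence $\max_if_i>0$ on $X$. Moreover,

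$$f(0,t,1+\varepsilon)=\big(\varepsilon^2,\ (2+\varepsilon)^2-t\varepsilon\big)^\top.$$

Together with the symmetric family, this gives $U=\{y\in\mathbb R^2\mid\max_iy_i>0\}$. The problem is exceptional.

Three variables are necessary for this, regardless of the number of objectives.

**Theorem 5.2.** *Equivalence (1) holds for all problems (QMOP) with $m$ objectives on polyhedra in $\mathbb R^n$ if and only if $m=1$ or $n\leqq2$.*

*Proof.* Example 5.1 gives necessity. The case $m=1$ is the Frank–Wolfe theorem.

We first observe that $f(X')+\mathbb R^m_{\geqq}$ is closed for every polyhedron $X'$ of dimension at most one. Indeed, let $f(x^k)\leqq y^k\to y$ with $x^k\in X'$. The bounded case is clear. Otherwise, a subsequence tends to infinity along a ray. On this ray, each $f_i$ is constant or tends to $-\infty$, so $f(x^k)\leqq y$ for large $k$.

It remains to exclude an exceptional problem with $\dim X=n=2$. Write $X=\{x\mid c_j^\top x+\gamma_j\geqq0\ \forall j\}$ with $\|c_j\|=1$, where the list of constraints may be empty.

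Let $y\in\partial U$, and choose $x^k\in X$ with $f(x^k)\leqq y^k\to y$. Then $\rho_k:=\|x^k\|\to\infty$, and we may assume $x^k/\rho_k\to d$. As before, $q(d)\leqq0$.

Suppose that $\rho_k\operatorname{dist}(x^k,\partial X)\to0$ along a subsequence. Replacing $x^k$ by a nearest boundary point changes $f(x^k)$ by $o(1)$. Infinitely many of these points lie on one edge of $X$, so the observation above gives $y\in U$. This contradicts (2).

Hence there is $\delta>0$ with $c_j^\top x^k+\gamma_j\geqq\delta/\rho_k$ for all $j$ and all large $k$. The points in (4) satisfy

$$\sigma_k(c_j^\top\tilde x^k+\gamma_j)=c_j^\top x^k+\gamma_j+(c_j^\top e+t\gamma_j)/\rho_k,$$

so they are feasible for small $(e,t)$. The proof of Lemma 3.1 now shows that $\bar U$ contains a neighborhood of $y$ relative to $y+L_d$.

If $\omega\in\Delta\cap L_d^\perp$, then $d^\top\Gamma^id=0$ whenever $\omega_i>0$. Thus either $\Gamma_\omega=0$, or $d$ lies on one of the finitely many lines on which one of the nonzero forms $x^\top\Gamma^ix$ vanishes. All these weights therefore lie in finitely many polytopes: the set $\{\omega\in\Delta\mid\Gamma_\omega=0\}$ and finitely many sets $\Delta\cap L_d^\perp$. Let $g_1,\dots,g_p$ be the weighted sums at the vertices of these polytopes. By Lemma 2.2, the function $\max_jg_j$ is bounded below on $X$.

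Each $g_j$ is constant along some direction, so it is a polynomial of degree at most two in a single linear form. It is not bounded below, and hence it is concave.

Let $R$ be the recession cone of $X$, and let $J$ index the functions $g_j$ whose Hessian annihilates $R$. For $j\in J$ and $e\in R$, we have $g_j(x+e)=g_j(x)+v_j^\top e$ with a fixed vector $v_j$.

Suppose that some $e\in R$ satisfies $v_j^\top e<0$ for all $j\in J$. After a small perturbation within $R$, it also lies outside the kernels of the remaining Hessians. Then all $g_j$ tend to $-\infty$ along $e$, which is impossible.

By separation, some convex combination of the vectors $v_j$, $j\in J$, is therefore nonnegative on $R$. Since $X$ is the sum of a polytope and $R$, the corresponding weighted sum is bounded below on $X$. This is impossible for an exceptional problem. □

### 5.2 Linear Equality Constraints

Parametrizing an affine feasible set gives an unconstrained problem with the same image; see [1, Section 5.1]. Sections 3 and 4 thus apply to the parametrized problem, with $n=\dim X$. Conversely, the next example yields an exceptional unconstrained problem in three variables.

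**Example 5.3.** On $X=\{u\in\mathbb R^4\mid2u_1+2u_2+u_3+u_4=0\}$, let

$$\begin{aligned}f_1&=(u_1-1)(u_3+1)+2,&f_2&=(u_2+1)(u_3-1)+2,\\f_3&=u_1(u_4+1)-1,&f_4&=u_2(u_4-1)-1,\qquad f_5=u_3u_4+1.\end{aligned}$$

The map $u\mapsto(-u_2,-u_1,-u_3,-u_4)$ preserves $X$ and $f_5$. It interchanges $f_1$ with $f_2$, and $f_3$ with $f_4$.

Suppose that $f(u)\leqq0$. By $f_5\leqq0$ and symmetry, we may assume $s:=u_3>0$ and $u_4\leqq-1/s$. The inequality $f_2\leqq0$ excludes $s=1$. If $s>1$, it gives $u_2<-1$, and then $f_4>0$. Hence $0<s<1$, and $f_1,f_2,f_5\leqq0$ give

$$-u_1\geqq\frac{1-s}{1+s},\qquad u_2\geqq\frac{1+s}{1-s},\qquad-(u_4+1)\geqq\frac{1-s}{s}.$$

Combining the first and third bounds with $u_1(u_4+1)\leqq1$ yields

$$u_1\geqq-\frac{s}{1-s},\qquad u_4\geqq-\frac2{1-s}.$$

Therefore $2u_1+2u_2+u_3+u_4\geqq s>0$, so $u\notin X$. Thus $\max_if_i>0$ on $X$.

For $0<\varepsilon<1$, consider the three feasible rays

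$$(\varepsilon,\,t,\,1-\varepsilon,\,-2t-1-\varepsilon),\qquad(1+\varepsilon,\,t,\,-2t-2-3\varepsilon,\,\varepsilon),\qquad(-t,\,t,\,1-\varepsilon,\,\varepsilon-1).$$

Along them, we have $f_1=3\varepsilon-\varepsilon^2$, $f_3=2\varepsilon+\varepsilon^2$, and $f_5=2\varepsilon-\varepsilon^2$, respectively. In each case, the other four objectives tend to $-\infty$ as $t\to\infty$. Symmetry provides such rays for $f_2$ and $f_4$. Hence $U=\{y\in\mathbb R^5\mid\max_iy_i>0\}$, and the problem is exceptional.

Corollary 3.4, Theorems 4.3 and 5.2, and Examples 3.8 and 5.3 combine to the following result.

**Corollary 5.4.** *Let $X$ be an affine subspace of dimension $n$. Equivalence (1) holds for all problems if $m\leqq2$, if $n\leqq2$, or if $n=m=3$. Exceptional problems exist if $n\geqq4$ and $m\geqq3$, and if $n=3$ and $m\geqq5$.*

| | $m\leqq2$ | $m=3$ | $m=4$ | $m\geqq5$ |
|---|---|---|---|---|
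| $n\leqq2$ | yes | yes | yes | yes |
| $n=3$ | yes | yes | open | no |
| $n\geqq4$ | yes | no | no | no |

Table 1: Does (1) hold for every unconstrained problem of size $(n,m)$? The first column is known from [1].

## 6 Conclusion and Outlook

We characterized the absence of weakly efficient solutions for unconstrained quadratic problems without assuming that the upper image is convex or closed. The upper image need not be the whole space, but it must be covered by affine subspaces of dimension at least $\min\{m,\ell+2\}$ that it contains. This explains why (1) holds for convexlike problems and leads to further classes in which it holds. Our examples show that (1) does need some assumption.

Two cases of (1) are not settled here, both without constraints. The first is that of four objectives in three variables. The second is whether the condition $\Gamma_\omega\neq0$ can be dropped from Theorem 3.6 (iii) when $m\geqq4$; for $m=3$, this follows from Theorem 4.3.
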